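# SHARP JOINT-IMAGE COMPLEXITY UNDER SHARED MIN–MAX AND PERCENTILE NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a feature is normalized jointly across $m$ candidates, the normalized values of a few candidates depend on all the others. For min–max normalization under pairwise difference constraints, a recent theorem shows that the attainable values of two candidates form a planar set of only linear complexity. We show that this is the planar case of a general law. Fix $d$, and let the normalization rescale and clip at any two order statistics. We prove that the attainable values of $d$ candidates form a polyhedral set with $O(m^{d-1})$ faces, counted within each face of the unit cube. The constant depends only on $d$, although exponentially many candidate sets can determine the two order statistics. The exponent is optimal for min–max and for every fixed pair of distinct nearest-rank percentiles. If the two statistics never coincide, the pair image is also orthogonally convex. Once it is known, it can then be checked against two piecewise-constant score profiles in linear time. Pair images can have quadratically many vertices without clipping, and exponentially many when tail means replace order statistics. Our bounds concern size: for general order statistics, testing membership in a pair image is NP-hard.

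## 1 INTRODUCTION

Ranking features are often rescaled by their minimum and maximum over the candidates of a query (Qin & Liu, 2013). An error in one raw value can then move every normalized value. Anonymous (2026) studies this coupling when each of $m$ candidates has one uncertain scalar and the uncertainty is a difference zone, given by bounds $r_i-r_j\le B_{ij}$. Their central theorem concerns the *pair image*, the set of normalized values that two candidates can take together. For zones that exclude constant vectors, its worst-case boundary complexity is $\Theta(m)$.

That proof uses two special features. It works in the plane, where a union of regions has a frontier that can be followed from left to right. It also enumerates *roles*, the choices of one minimum and one maximum candidate. Natural variants of the problem lose both features. A guarantee that some relevant candidate stays ahead of an irrelevant one involves more than two normalized values. Replacing extrema by percentiles, a common defense against outliers in range calibration (Wu et al., 2020), turns a role into a pair of large candidate sets. For $d$ candidates under min–max, the arrangement of the role polytopes gives only an $O(m^{2d})$ bound. For quartiles, the number of roles is exponential.

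We ask how complex the image becomes when more candidates are tracked and the extrema are replaced by percentiles. Let $L(r)$ and $U(r)$ be the lower and upper *anchors* of the normalization, and let $\mathcal P(B)$ be the zone. For a set $I$ of $d$ candidates, the object of study is

$$
\mathcal Q_I=\{(z_i(r))_{i\in I}: r\in\mathcal P(B),\ L(r)<U(r)\},\qquad
z_i(r)=\operatorname{clip}_{[0,1]}\frac{r_i-L(r)}{U(r)-L(r)}. \tag{1}
$$

We make three contributions. First, for fixed $d$ and order-statistic anchors, $\mathcal Q_I$ has complexity $O(m^{d-1})$, uniformly in the chosen ranks. Full-dimensional zones attain this order for min–max and for fixed distinct percentiles (Theorem 2). Second, for any continuous, monotone, translation-equivariant anchors with $L<U$ on the zone, the whole pair image is orthogonally convex (Theorem 3). For order statistics, this gives linear-time profile processing once the image is known (Corollary 4). Third, we show that the linear pair bound fails without clipping and fails for averaged anchors (Section 4).

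## 2 Shared Anchors and Difference Uncertainty

Throughout, $B$ is finite and closed: $B_{uu}=0$ and $B_{uv}\le B_{uw}+B_{wv}$. Its zone is $\mathcal P(B)=\{r\in\mathbb R^m:r_u-r_v\le B_{uv}\}$. Any consistent system that bounds all differences can be closed without changing its solutions (Miné, 2001). A zone is convex and is preserved by the coordinatewise minimum $\wedge$ and maximum $\vee$. We call any set with these properties a *convex lattice*.

**From extrema to order anchors.** An *anchor* is a continuous function $L:\mathbb R^m\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $L(r+c\mathbf 1)=L(r)+c$. An *order anchor* is built from the coordinates using only minima and maxima. The main example is the $s$-th smallest value, $r_{(s)}=\min_{|A|=s}\max_{a\in A}r_a$. By distributivity, order anchors $L,U$ have nonempty families $\mathcal A,\mathcal A',\mathcal H,\mathcal H'$ of nonempty candidate sets such that

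$$
\begin{aligned}
L(r)\le c&\iff r\le c\text{ on some }A\in\mathcal A, & L(r)\ge c&\iff r\ge c\text{ on some }A'\in\mathcal A',\\
U(r)\ge c&\iff r\ge c\text{ on some }H\in\mathcal H, & U(r)\le c&\iff r\le c\text{ on some }H'\in\mathcal H'.
\end{aligned}\tag{2}
$$

For $L=\min$ and $U=\max$, clipping has no effect. Equation (1) omits vectors with $L\ge U$. Mapping them to the zero vector would add at most one point.

**Counting faces.** We use the standard faces of a nonconvex polyhedral set $X$ (Bieri, 1995). The *local cone* at $x\in X$ is
$$C_xX=\{v:x+\epsilon v\in X\text{ for all small }\epsilon>0\}.$$
A *face* is a connected component of a set on which this cone is constant. It is relatively open in a translate of the cone's lineality space $\{v:C_xX+\mathbb Rv=C_xX\}$. A *vertex* is a point where that space is zero. In the plane, the faces are the usual vertices, maximal edges and regions.

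Clipping can place whole pieces of the image on the boundary of $[0,1]^I$. We therefore define the *complexity* $\kappa(\mathcal Q_I)$ as the total number of faces of the sets $\mathcal Q_I\cap F$, where $F$ ranges over the $3^d$ relatively open faces of the cube.

The first step is to replace two equations by two one-sided conditions.

**Proposition 1** (Simultaneous attainment of two anchors)**.** *Let $L,U$ be anchors and $K$ a convex lattice. Suppose $r,r'\in K$ satisfy $L(r)\le\mu\le L(r')$ and $U(r')\le\nu\le U(r)$. Then some point of $K$ has $L=\mu$ and $U=\nu$.*

*Proof.* For $(a,b)\in[0,1]^2$, put
$$\gamma(a,b)=r\wedge r'+a(r-r')^++b(r'-r)^+. \tag{3}$$
This map is affine and nondecreasing in both arguments. Its corners are $r\wedge r'$, $r$, $r'$ and $r\vee r'$, so its image lies in $K$. On the side $b=0$ we have $\gamma\le r$, hence $L\le\mu$. On $b=1$ we have $\gamma\ge r'$, hence $L\ge\mu$. Similarly, $U\le\nu$ on $a=0$ and $U\ge\nu$ on $a=1$.

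The Poincaré–Miranda theorem states that two continuous functions on a square have a common zero if each has opposite weak signs on its own pair of opposite sides (Kulpa, 1997). Apply it to $L\circ\gamma-\mu$ and $U\circ\gamma-\nu$. □

## 3 Complexity of Normalized Images

**Theorem 2** (Sharp joint-image complexity)**.** *For every $d\ge1$ there is a constant $c_d$ such that the following hold.*

1. *For every finite closed $B$, every pair of order anchors and every set $I$ of $d$ candidates, $\kappa(\mathcal Q_I)\le c_d\,m^{d-1}$.*
2. *Let $d\ge2$, $L=r_{(s)}$ and $U=r_{(t)}$, with $t-s\ge3d-3$. Some full-dimensional rational zone, on which $L<U$, has a $d$-candidate image whose number of vertices in the open cube is at least*
$$\left\lfloor\frac{t-s+1-d}{2d-2}\right\rfloor^{d-1}.$$

*In particular, for fixed $d$ the worst-case complexity is $\Theta(m^{d-1})$ whenever $t-s=\Omega(m)$.*

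The case $d=2$, $s=1$, $t=m$ recovers the size bound of Anonymous (2026, Theorem 2), without its sign assumption on $B$. The next result needs no order-statistic structure.

**Theorem 3** (Orthogonal convexity of pair images)**.** *Let $L,U$ be any anchors with $L<U$ on $\mathcal P(B)$. For distinct $i,j$ and every interval $Y\subseteq[0,1]$, the set $\{z_j(r):r\in\mathcal P(B),\ z_i(r)\in Y\}$ is an interval, possibly empty. Hence $\mathcal Q_{ij}$ is compact and connected, meets every horizontal and vertical line in an interval, and has no holes.*

For min–max, the earlier result gives up to seven pieces, each with interval fibers in a direction that may depend on the piece. Theorem 3 gives both directions for the entire image.

**Score profiles.** Suppose candidate $i$'s score is a function of $z_i$ that is constant on each of $P_i$ ordered intervals, or *cells*, partitioning $[0,1]$. Ties follow a fixed priority. A set $S$ with $0<|S|<m$ is *invariant* if its members outrank all other candidates throughout the zone.

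**Corollary 4** (Linear verification from pair images)**.** *Let $L,U$ be order anchors with $L<U$ on $\mathcal P(B)$. Each pair image is the region between two piecewise-affine, possibly discontinuous functions with $O(m)$ pieces. Given these pieces in left-to-right order for all $i\in S$ and $j\notin S$, invariance of $S$ can be decided in*
$$O\Big(\sum_{i\in S,\ j\notin S}(m+P_i+P_j)\Big)$$
*exact arithmetic, comparison and word-RAM operations.*

The rest of this section outlines Theorem 2. The appendices contain all proofs.

**Two monotone formulas replace the roles.** Describe a raw vector by its *gaps*
$$\xi_i=r_i-L,\qquad \eta_i=U-r_i,\qquad T=U-L.$$
With the tracked coordinates fixed, Proposition 1 reduces attainability to two questions. Can both anchors be pushed outward at least this far? Can both be pulled inward at least this far? The first is a decreasing Boolean formula in the gaps, and the second is an increasing one. The formulas may be exponentially long. However, each compares $\xi_i$ or $\eta_i$ with only $m$ thresholds, all read from $B$.

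**Vertices are spanning trees.** Form a graph on the $d$ tracked candidates and the two anchors. Apart from corners of the cube, a vertex of the image determines a spanning tree whose $d+1$ edges are tight constraints or gaps at thresholds. Deleting a gap edge from the path between the anchors leaves one degree of freedom, along which all gaps move monotonically. A monotone formula switches only once along this motion. The other edges therefore determine the vertex, which gives $O(m^d)$.

**A second factor of $m$.** If the tree contains a tight constraint between tracked candidates, that edge has only one possible value. Otherwise, we show that the image is described near the vertex by formulas that each involve only one anchor. The path between the anchors then has two edges, and the other $d-1$ edges determine both.

**Matching examples.** Each of $d-1$ tracked candidates receives a linear number of thin slabs in which the range can be largest. Slabs from different candidates cross in a grid. The last candidate serves as a ruler that makes the range visible after normalization.

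## 4 Scope: Clipping, Averaged Anchors and Construction Cost

Trimming a single value at each end already breaks the linear bound if the result is not clipped.

**Proposition 5** (Unclipped normalization)**.** *Let $m=2n+2\ge4$, $L=r_{(2)}$ and $U=r_{(m-1)}$, and omit the clipping in Eq. (1). Some zone with $L<U$ has a pair image with at least $n^2$ vertices.*

Averaged anchors satisfy Proposition 1 and Theorem 3, but they have no short list of thresholds.

**Proposition 6** (Tail means)**.** *Let $m=2n+2\ge6$, and let $L,U$ be the means of the lower and upper halves of the raw values. Some zone generated by independent intervals has a clipped pair image with at least $2^n-2$ vertices.*

Finally, a small image need not be easy to find. This is why Corollary 4 takes the images as input.

**Proposition 7** (Membership)**.** *Given a rational $B$ and ranks $s<t$, it is NP-hard to decide whether $(1/4,3/4)$ lies in a specified pair image for $L=r_{(s)}$, $U=r_{(t)}$.*

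## 5 Related work

**Verification under shared normalization.** The closest work is Anonymous (2026), which introduces the pair image and the profile model. It also gives an $O(m^2)$ min–max construction and recovers raw counterexamples. We borrow its use of box feasibility and of monotonicity in the scale. Our sweep adapts its monotone scans of convex role polygons (its Appendix B.6) to the whole image. This removes the logarithmic factor from the profile-processing step of its Proposition 11. Tree-ensemble verifiers (Kantchelian et al., 2016; Devos et al., 2021), convex softmax bounds (Wei et al., 2023) and volume-based ranking stability (Chen & Jagadish, 2026) address related robustness questions through other objects.

**Difference constraints and uncertain statistics.** Closure and box feasibility for zones are classical (Miné, 2001; Krivulin, 2014), as is the treatment of a denominator as a scale variable (Charnes & Cooper, 1962). Order anchors are known as lattice polynomials (Marichal, 2009). Proposition 6 uses independent endpoint choices to encode subset sums, in the spirit of the hardness proof for the variance of interval data (Ferson et al., 2002).

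**Monotone surfaces and unions.** Lemma 10 builds on the familiar fact that a monotone surface in an $n$-dimensional grid of side $m$ has $O(m^{n-1})$ corners; see Felsner & Kappes (2008) for such surfaces. Its third part resembles results showing that an overlay of two envelopes is not much larger than one envelope (Agarwal et al., 1996), although the proof is different. Crossing slabs are the standard worst case for a union of boxes. The additional work here is to realize them in a zone, and to control a union of exponentially many polytopes after division by a varying range.

## 6 Conclusion and limitations

For fixed $d$, difference zones have $d$-candidate images of worst-case complexity $\Theta(m^{d-1})$ under min–max normalization and under clipping at fixed distinct nearest-rank percentiles. The upper bound uses only monotonicity and the small number of thresholds, so it is independent of how many roles exist.

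We have not optimized $c_d$, and the lower bound matches only when $t-s=\Omega(m)$. Percentiles that interpolate between order statistics are covered by Theorem 3 but not by Theorem 2. Corollary 4 excludes image construction, operand bit costs and raw-witness recovery. We do not determine the exact complexity of unclipped images. All results are analytical and assume exact arithmetic.

## SUPPLEMENT GUIDE

Appendices A and B prove the two parts of Theorem 2. Appendix C proves Theorem 3 and Corollary 4. Appendix D proves the propositions of Section 4.

## A THE UPPER BOUND

All implicit constants in this appendix depend only on $d$.

### A.1 A threshold description on each cube face

Fix an open cube face $F$ on which $x_i=0$ for $i\in I_0$, $x_i=1$ for $i\in I_1$, and $0<x_i<1$ for $i\in J$. A corner contributes at most one face, so assume $n=|J|\ge1$.

Add two nodes $\bot,\top$ for the anchors. A *state* is a vector $w\in\mathbb R^{J\cup\{\bot,\top\}}$, taken modulo constant vectors. Its $2n+1$ gaps are
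$$\xi_i=w_i-w_\bot,\qquad \eta_i=w_\top-w_i,\qquad T=w_\top-w_\bot.$$
For $T>0$ put $\pi(w)=\xi/T$, and let $w(x,T)$ be the state with projection $x$ and scale $T$. Define the convex lattice
$$K(w)=\{r\in\mathcal P(B):r_i=\xi_i\ (i\in J),\ r_a\le0\ (a\in I_0),\ r_h\ge T\ (h\in I_1)\}.$$
Call $w$ *attainable* if some $r\in K(w)$ has $L(r)=0$ and $U(r)=T$. By translation invariance, $\mathcal Q_I\cap F$ is the projection of the attainable states whose gaps are all positive.

**Box feasibility.** Take finitely many lower bounds $r_u\ge\ell$ and at least one upper bound $r_v\le b$. They can be met in $\mathcal P(B)$ exactly when $\ell-b\le B_{uv}$ for every pair of a lower and an upper bound. Necessity is immediate. For sufficiency, take $r_u=\min_{(v,b)}(B_{uv}+b)$ and use closure.

It follows that $K(w)\ne\varnothing$ exactly when
$$\xi_i-\xi_j\le B_{ij},\qquad \xi_i\le B_{ia},\qquad \eta_i\le B_{hi},\qquad T\le B_{ha} \tag{4}$$
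for all $i\ne j$ in $J$, $a\in I_0$ and $h\in I_1$. Let $\Omega$ be the set of states satisfying (4), $\xi\ge0$, $\eta\ge0$ and $T>0$.

Now let $w\in\Omega$. By (2) and box feasibility, some $r\in K(w)$ has $L\le0$ and $U\ge T$ exactly when the following holds.

> **Out.** There are $A\in\mathcal A$ and $H\in\mathcal H$ such that $\xi_i\le B_{ia}$, $\eta_i\le B_{hi}$ and $T\le B_{ha}$ for all $i\in J$, $a\in A\cup I_0$, $h\in H\cup I_1$.

Likewise, some $r\in K(w)$ has $L\ge0$ and $U\le T$ exactly when the following holds.

> **In.** There are $A'\in\mathcal A'$ and $H'\in\mathcal H'$ such that $\xi_i\ge-B_{ai}$, $\eta_i\ge-B_{ih}$, $T\ge-B_{ah}$, $B_{aa_0}\ge0$ and $B_{h_1h}\ge0$ for all $i\in J$, $a\in A'$, $h\in H'$, $a_0\in I_0$, $h_1\in I_1$.

By Proposition 1, $w$ is attainable exactly when both hold.

We make one adjustment. Each comparison of a gap with a nonpositive threshold is replaced by its truth value on positive gaps: false in Out and true in In. Let $W$ be the set of states in $\Omega$ that satisfy the adjusted formulas. Then
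$$\mathcal Q_I\cap F=\pi(W)\cap(0,1)^J. \tag{5}$$

**Threshold systems.** We use only the following properties of $W$. Any set of states with these properties is called a *threshold system*.

- It is bounded, and it is cut out of a domain $\Omega$ by at most four formulas.
- The domain is given by $T>0$ and by constraints $w_u-w_v\le b$, at most one per ordered pair. These include $\xi\ge0$ and $\eta\ge0$.
- Each formula is constant or is an and/or combination of comparisons between gaps and positive thresholds. Its comparisons are all $\le$ (a *decreasing* formula) or all $\ge$ (an *increasing* formula).
- Within a formula, each $\xi_i$ or $\eta_i$ has at most $m$ thresholds, and $T$ has at most $m^2$.

Our $W$ is bounded because Out implies $T\le\max B$. In (4), we keep only the strongest constraint for each ordered pair of nodes.

### A.2 Lifting a vertex to a connected graph

Regard a formula $\Phi$ as a function of $2n+1$ *independent* gap variables, and let $c$ be the gap vector of $w$. For small $y$, the value $\Phi(c+y)$ depends only on the signs of $y$. A gap $g$ is *active* at $w$ if there are a formula $\Phi$ and signs $\sigma\in\{-1,0,1\}^{2n}$ for the other gaps such that
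$$\Phi\big(c+\epsilon(\sigma,-1)\big)\ne\Phi\big(c+\epsilon(\sigma,+1)\big)\qquad\text{for all small }\epsilon>0.$$
Here the last entry perturbs $g$. We call $(\Phi,g,\sigma)$ a *tag* of $w$. An active gap equals one of its thresholds. By monotonicity, no formula depends on an inactive gap near $c$.

Let $G(w)$ be the multigraph on $J\cup\{\bot,\top\}$ with one edge for each tight constraint of $\Omega$ and one for each active gap. The gaps $\xi_i$, $\eta_i$ and $T$ give the edges $\bot i$, $i\top$ and $\bot\top$.

**Lemma 8** (Vertex lifting)**.** *Let $W$ be a threshold system. Then $X=\pi(W)$ is a finite union of polytopes, and each of its local cones is a union of $O(1)$ polyhedral cones with $O(1)$ facets. A vertex $x\notin\{0,1\}^J$ has exactly one preimage $w\in W$, and $G(w)$ is connected.*

*Proof.* Let $\beta>0$ be at most every threshold and every positive right side $b$. A state of $W$ with $T<\beta$ stays in $W$ when scaled up to $T=\beta$. Indeed, all its differences then have magnitude at most $\beta$, so all decreasing comparisons and all constraints with $b>0$ hold. Scaling up preserves increasing comparisons and constraints with $b\le0$. Thus $X$ is the projection of the compact set $W\cap\{T\ge\beta\}$, and is a finite union of polytopes.

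Fix $x\in X$. The scales $T$ with $w(x,T)\in W$ form an interval, because $\Omega$ is convex and each formula is monotone along the ray.

Suppose this interval has positive length. Choose a scale in it at which no gap equals a threshold and no constraint with $b\ne0$ is tight. Only finitely many scales are excluded. Near the chosen state, $W$ is cut out by the constraints with $b=0$. These define a polytope by inequalities $x_u\le x_v$, where $x_\bot=0$ and $x_\top=1$. This polytope contains $X$, so it coincides with $X$ near $x$. If $x$ has a coordinate in $(0,1)$, all coordinates sharing that value can move together in both directions. In that case $x$ is not a vertex.

Suppose instead that $x$ has a single preimage $w$. Near $w$ we have $W=w+\Gamma$, where the cone $\Gamma$ is a union of cells of the arrangement $\{k_u=k_v\}$. By compactness, every point of $X$ near $x$ has a preimage near $w$. The projective map $\pi$ sends a short segment from $w$ in direction $k$ to a segment from $x$ in direction $d\pi_w(k)$. Therefore $C_xX=d\pi_w(\Gamma)$, which has the stated form.

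If $G(w)$ is disconnected, let $k$ be the indicator vector of one component. Moving along $k$ changes no tight constraint and no active gap, so $\Gamma+\mathbb Rk=\Gamma$. The kernel of $d\pi_w$ is $\mathbb Rw$. It cannot contain $k$, since then $\pm w\in\Gamma$ and $x$ would have further preimages. Hence $C_xX$ is invariant along the nonzero vector $d\pi_w(k)$, and $x$ is not a vertex. □

**Lemma 9** (Faces from vertices)**.** *If $X$ in Lemma 8 has $V$ vertices, then $X\cap(0,1)^J$ has $O(V)$ faces.*

*Proof.* Let $Z$ be a face of $X$, and let $p$ be an extreme point of the convex hull of its closure $\overline Z$. Then $p\in\overline Z\subseteq X$. Suppose $v\ne0$ lies in the lineality space at $p$. For some fixed $\epsilon>0$, every point of $Z$ near $p$ can move along $[-\epsilon,\epsilon]v$ without changing its local cone. This gives $p\pm\epsilon v\in\overline Z$, a contradiction. So $p$ is a vertex.

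Near a vertex, $X$ is a union of cells of an arrangement of $O(1)$ hyperplanes, and the local cone is constant on each cell. Each vertex therefore lies in the closure of $O(1)$ faces.

Finally, a face of $X$ that meets a facet of the cube lies in that facet, since it is relatively open and $X\subseteq[0,1]^J$. The faces of $X\cap(0,1)^J$ are thus faces of $X$. □

### A.3 Counting connected states

**Lemma 10** (Spanning-tree count)**.** *Consider the states of a threshold system for which $G(w)$ is connected.*

1. *There are $O(m^n)$ of them.*
2. *If $\Omega$ has no constraint on $T$ alone other than $T>0$, then $O(m^{n-1})$ of them have a tight constraint.*
3. *If each formula involves only $\xi$ or only $\eta$, then $O(m^{n-1})$ of them have no tight constraint.*

*Proof.* We first establish a pinning property.

> (P) Let two states with gap vectors $c,c'$ share a tag $(\Phi,g,\sigma)$. If $c\le c'$ on every gap that $\Phi$ involves, then $c_g=c'_g$.

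Otherwise, for small $\epsilon$, the four vectors
$$c+\epsilon(\sigma,-1),\quad c+\epsilon(\sigma,+1),\quad c'+\epsilon(\sigma,-1),\quad c'+\epsilon(\sigma,+1)$$
form an increasing chain on those gaps. The monotone formula $\Phi$ would change value twice along this chain, which is impossible.

For each state, choose a spanning tree of $G(w)$, including a tight edge if there is one. Label each edge by its constraint or by one of its tags. There are $O(1)$ labeled trees, so fix one. The differences along its $n+1$ edges determine the state. A tight edge has one possible value. An active edge other than $\bot\top$ has at most $m$. The edge $\bot\top$, if present, is the whole tree path from $\bot$ to $\top$.

*Parts 1 and 2.* Suppose that path contains an active edge $g$. Take two states that agree on the other $n$ edges. Their difference is $\tau$ times the indicator of the component containing $\top$ after $g$ is deleted. Order them so that $\tau\ge0$. Every gap then increases by $0$ or $\tau$, and $g$ increases by $\tau$. Property (P) gives $\tau=0$. The other $n$ edges therefore determine the state, and none of them is $\bot\top$. This gives at most $m^n$ states, or $m^{n-1}$ if one of these edges is tight.

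Suppose instead that the path consists of tight edges. At most $n$ other edges remain, and none is $\bot\top$. Under the hypothesis of part 2, the path has at least two edges, so at most $n-1$ remain. Both bounds follow.

*Part 3.* Every edge now has the form $\bot j$ or $j\top$. The tree is a path $\bot,i,\top$ together with $n-1$ leaves, each attached to $\bot$ or $\top$. Take two states that agree on the leaf edges, with $T\le T'$. For each leaf $j$, one of $\xi_j,\eta_j$ is unchanged and the other increases by $T'-T$.

If $\xi_i<\xi_i'$, then $\xi\le\xi'$. This contradicts (P) for the tag of $\bot i$, whose formula involves only $\xi$. Hence $\xi_i\ge\xi_i'$, and symmetrically $\eta_i\ge\eta_i'$. Adding gives $T\ge T'$, so all these inequalities are equalities and the states coincide. The $n-1$ leaf values thus determine the state. □

### A.4 Completing the proof

If $F$ is a proper face of the cube, then $n\le d-1$. Equation (5), Lemmas 8 and 9, and part 1 of Lemma 10 give $O(m^{d-1})$ faces.

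Now let $F$ be the open cube, so $n=d$ and $I_0=I_1=\varnothing$. Put $X=\pi(W)$. At most $2^d$ vertices of $X$ are cube corners. By part 2 of Lemma 10, $O(m^{d-1})$ others have a preimage with a tight constraint. It remains to count the vertices $x$ whose unique preimage $w$ is interior to $\Omega$.

**Separating the anchors.** By (2) and box feasibility, the following formulas describe what each anchor can do separately on $K(w)$. In each, the comparisons range over all $i\in I$ and all members of the chosen set.

| Formula | Meaning on $K(w)$ | Condition |
|---|---|---|
| $\Lambda^-$ | $L\le0$ is possible | $\xi_i\le B_{ia}$ on some $A\in\mathcal A$ |
| $\Lambda^+$ | $L\ge0$ is possible | $\xi_i\ge-B_{ai}$ on some $A'\in\mathcal A'$ |
| $\Upsilon^-$ | $U\ge T$ is possible | $\eta_i\le B_{hi}$ on some $H\in\mathcal H$ |
| $\Upsilon^+$ | $U\le T$ is possible | $\eta_i\ge-B_{ih}$ on some $H'\in\mathcal H'$ |

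Adjust nonpositive thresholds as before, and let $\widetilde W\subseteq\Omega$ be the set where all four formulas hold. It is bounded by $\Lambda^-$ and $\Upsilon^-$, so it is a threshold system. It contains $W$ and satisfies the hypothesis of part 3 of Lemma 10.

**Lemma 11** (Local separation)**.** *If $x$ has a unique preimage $w(x,T)$ in $W$, and this preimage is interior to $\Omega$, then $\pi(W)$ and $\pi(\widetilde W)$ coincide near $x$.*

*Proof.* Choose $T_1<T<T_2$ with $w(x,T_1)$ and $w(x,T_2)$ interior to $\Omega$. Out holds at $T_1$ because it is decreasing, so In fails there by uniqueness. Similarly, Out fails at $T_2$. Both failures are open conditions. They persist for every $x'$ near $x$, and the segment $w(x',[T_1,T_2])$ stays interior to $\Omega$.

Suppose $x'\notin\pi(W)$. The scales in $[T_1,T_2]$ at which Out holds and those at which In holds form disjoint closed sets. Neither is the whole interval, so they do not cover it. At some state $w'=w(x',T')$, both formulas therefore fail.

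Every $r$ in the nonempty set $K(w')$ then satisfies exactly one of
$$L(r)>0\ \text{ and }\ U(r)>T',\qquad\text{or}\qquad L(r)<0\ \text{ and }\ U(r)<T'.$$
Since $K(w')$ is connected, the same alternative holds throughout it.

In the first case, $\Lambda^-$ and $\Upsilon^+$ both fail at $T'$. The decreasing formula $\Lambda^-$ then fails at all larger scales, and the increasing formula $\Upsilon^+$ fails at all smaller scales. In the second case, $\Upsilon^-$ and $\Lambda^+$ play the same roles. Either way, $x'\notin\pi(\widetilde W)$. The other inclusion follows from $W\subseteq\widetilde W$. □

Each remaining vertex of $X$ is therefore a vertex of $\pi(\widetilde W)$. Lemma 8, applied to $\widetilde W$, shows that $w$ has a connected graph in that system. It has no tight constraint, so part 3 of Lemma 10 bounds the number of these vertices by $O(m^{d-1})$. Applying Lemma 9 and summing over the cube faces proves part 1 of Theorem 2. □

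## B THE MATCHING LOWER BOUND

Put $N=\lfloor(t-s+1-d)/(2d-2)\rfloor\ge1$ and $\delta=1/(2N+1)$. We first work with min–max anchors.

**A closed zone of slabs.** Take tracked candidates $1,\dots,d-1$, and further candidates $a_{jk},h_{jk}$ for $1\le j\le d-1$ and $1\le k\le N$. Give these three groups the potentials $p=0$, $-10$ and $10$, respectively. Set $B_{uv}=D_{uv}+p_u-p_v$, where $D_{uu}=0$ and
$$D_{h_{jk},a_{jk}}=5,\qquad D_{j,a_{jk}}=2+2k\delta,\qquad D_{h_{jk},j}=3-(2k-1)\delta.$$
Every other entry $D_{h,a}$ from an $h$-candidate to an $a$-candidate is $4$. All remaining off-diagonal entries are $3$.

Every off-diagonal entry is at least $2$, so only an entry $5$ could violate closure. A two-step path from $h_{jk}$ to $a_{jk}$ has length $5+\delta$ through $j$ and length $6$ through another tracked candidate. Through any other candidate, one step has length $4$. Hence $B$ is closed. The vector $r=p$ satisfies all off-diagonal constraints strictly.

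**Attainable states.** Apply Appendix A.1 with $J=\{1,\dots,d-1\}$. Here $\mathcal A$ and $\mathcal H$ consist of all singletons, and $\mathcal A'$ and $\mathcal H'$ consist of the full candidate set. Consider the open region $R$ in which all $\xi_j$ and $\eta_j$ lie in $(12,13)$.

On $R$, the constraints of $\Omega$ hold. So does In, whose thresholds are at most $10$ for $\xi,\eta$ and at most $20$ for $T$. Since $T>24$, Out can use only a matched pair $(a_{jk},h_{jk})$. A state in $R$ is therefore attainable exactly when $T\le25$ and, for some $j,k$,
$$\xi_j\le12+2k\delta,\qquad \eta_j\le13-(2k-1)\delta. \tag{6}$$

For $(k_1,\dots,k_{d-1})\in\{1,\dots,N\}^{d-1}$, consider the state in $R$ with $T=25$ and $\xi_j=12+2k_j\delta$ for all $j$. The first inequality of (6) fails strictly for $k<k_j$. The second fails strictly for $k>k_j$ and holds strictly for $k=k_j$. The local cone of the attainable set is thus
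$$\{\dot T\le0\}\cap\bigcup_j\{\dot\xi_j\le0\}.$$
Its lineality space is zero, so these $N^{d-1}$ states are vertices.

**A ruler records the scale.** Add the tracked candidate $d$, constrained only by $1\le r_d-r_1\le2$. It is never an extremum, because every $a$-candidate is at most $r_1-7$ and every $h$-candidate is at least $r_1+7$. On the half-space $x_d>x_1$, define the projective chart
$$\omega(x)=w\big((x_1,\dots,x_{d-1}),\ 1/(x_d-x_1)\big).$$
A point $x$ of the open cube with $x_d>x_1$ lies in the image exactly when $\theta\omega(x)$ is attainable for some $\theta\in[1,2]$. If $\omega(x)\in R$, this is equivalent to attainability of $\omega(x)$ itself, because Out is decreasing and the other conditions hold throughout $R$.

The chart preserves vertices. The $N^{d-1}$ states above thus give distinct vertices of the image, and all their coordinates lie in $(0,1)$.

**Arbitrary ranks.** So far we have used $d+2(d-1)N\le t-s+1$ candidates, all within $13$ of $r_1$. Increase their number to $t-s+1$ by adding candidates with $|r_v-r_1|\le1$. Then add $s-1$ candidates with $r_v-r_1\in[-21,-20]$ and $m-t$ candidates with $r_v-r_1\in[20,21]$.

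Now $r_{(s)}$ and $r_{(t)}$ are the former minimum and maximum, so the image is unchanged. The zone is rational and full-dimensional, and $U-L\ge14$ on it. This proves part 2 of Theorem 2. □

## C ORTHOGONAL CONVEXITY AND THE PROFILE SWEEP

*Proof of Theorem 3.* By translation invariance, we may restrict to the compact convex lattice $K=\{r\in\mathcal P(B):r_i=0\}$. On $K$,
$$z_i=\frac{\max(-L,0)}{\max(-L,0)+\max(U,0)}.$$
The denominator is positive because $L<U$. Hence $z_i$ is continuous and nonincreasing in $r$.

We show that $\{r\in K:z_i(r)\in Y\}$ is connected. Take $r,r'$ in this set, and let $[\alpha,\beta]\subseteq Y$ be the interval between their values of $z_i$. Put $\psi=z_i\circ\gamma$, with $\gamma$ from (3), and let $Z=\psi^{-1}[\alpha,\beta]$.

Each line $a-b=\tau$, with $\tau\in[-1,1]$, meets the square in a segment along which $\psi$ is nonincreasing. At its lower end, $\gamma\le r$ or $\gamma\le r'$, so $\psi\ge\alpha$. At its upper end, $\gamma\ge r$ or $\gamma\ge r'$, so $\psi\le\beta$. The segment therefore meets $Z$ in a nonempty interval.

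The compact set $Z$ thus maps onto $[-1,1]$ with connected fibers, so it is connected. Its image under $\gamma$ joins $r$ to $r'$ within the required set. Continuity of $z_j$ now gives the first assertion.

Taking $Y$ to be a point, in both coordinate orders, gives orthogonal convexity. The image is compact and connected because $K$ is. From any point outside it, one of the two vertical rays avoids it, so its complement is connected. □

*Proof of Corollary 4.* By Theorem 3, $\mathcal Q_{ij}=\{(x,y):f(x)\le y\le g(x)\}$ for functions $f,g$ on an interval. By Theorem 2, its boundary is covered by $O(m)$ disjoint points and open segments contained in the image. Between consecutive abscissas of these points and of the segment endpoints, $f$ and $g$ are affine.

For a cell $Y$ of candidate $i$, Theorem 3 shows that the attainable values of $z_j$ form an interval. Its ends are $\inf_Yf$ and $\sup_Yg$, and each is included exactly when it is attained. Merging the cells with the pieces of $f$ and $g$ computes all these intervals in $O(m+P_i)$ operations.

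Let $\phi(Y)$ be the index of the first cell of $j$ that this interval meets. Apply Theorem 3 with $i$ and $j$ exchanged, using the union of the first $\ell$ cells of $j$. It shows that the cells $Y$ with $\phi(Y)\le\ell$ are consecutive, for every $\ell$. Hence $\phi$ is first nonincreasing and then nondecreasing, and one moving pointer finds all its values in $O(P_i+P_j)$ steps. The last cell is handled symmetrically.

Range maxima take constant time after linear preprocessing (Bender & Farach-Colton, 2000). For each $Y$, compare its score with the largest attainable score of $j$, using the priority at equality. The set $S$ is invariant exactly when no such comparison favors $j$. □

## D PROOFS OF THE SCOPE RESULTS

We use one observation twice. If a planar polyhedral set lies on one side of a line and touches it at finitely many points, each of those points is a vertex. Otherwise, the set would contain a segment centered at that point, and the segment would have to lie in the line.

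*Proof of Proposition 5.* Choose rationals $A_1,\dots,A_n,C_1,\dots,C_n\in[1,3/2]$ whose $n^2$ ratios $A_k/C_l$ are distinct. Use candidates $p,q,a_k,h_l$ with the constraints
$$r_{a_k}-r_p\ge A_k,\qquad r_q-r_{h_l}\ge C_l,\qquad \tfrac12\le r_{h_l}-r_{a_k}\le A_k+C_l,\qquad r_q-r_p\le6.$$
In every feasible vector, $p$ is lowest and $q$ is highest. Moreover, $L=r_{a_k}$ and $U=r_{h_l}$ for some $k,l$. Without clipping,
$$z_q-z_p=1+\frac{(L-r_p)+(r_q-U)}{U-L}\ge2,$$
and equality forces $z_p=-A_k/(A_k+C_l)$. These $n^2$ values are distinct.

To attain one, put $T=A_k+C_l\in[2,3]$ and take $r_p=0$, $r_{a_k}=A_k$, $r_{h_l}=A_k+T$ and $r_q=2T$. Place the other $a$-candidates at $A_k+T/2-1/4$ and the other $h$-candidates at $A_k+T/2+1/4$. They are at least $7/4$ above $p$ and at least $7/4$ below $q$, respectively. Every difference $r_h-r_a$ involving one of them lies in $[1/2,7/4]$. The vector is therefore feasible, and the observation applies. □

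*Proof of Proposition 6.* Up to a common translation, fix $r_p=-1$, $r_q=1$, and $n$ further candidates at zero. Let the remaining values be independent, with $|r_k|\le2^kn$ for $k=1,\dots,n$. Write $X=\sum_k\max(-r_k,0)$ and $Y=\sum_k\max(r_k,0)$.

At most $n+1$ values are negative and at least $n+1$ are nonpositive. Hence $L=-(1+X)/(n+1)$, and symmetrically $U=(1+Y)/(n+1)$. The normalized pair lies in the open square exactly when $X,Y>n$. In that case,
$$z_p=\frac{X-n}{2+X+Y},\qquad z_q-z_p=\frac{2n+2}{2+X+Y}.$$
The sum $X+Y$ is largest exactly when every $r_k$ is an endpoint of its interval. Of these $2^n$ choices, all but the two with constant sign have $X,Y>n$, and their values of $X$ are distinct. The observation, applied within the open square, gives $2^n-2$ vertices. □

*Proof of Proposition 7.* Deciding whether a bipartite graph with sides $V_0,V_1$ contains $K_{k,k}$ is NP-complete (Garey & Johnson, 1979, GT24). We may assume that both sides have at least $k$ vertices. Use the graph vertices and two more candidates $p,q$, and set $s=k$ and $t=m+1-k$.

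Require $r_q-r_p=1$, and $|r_v-r_p|\le2$ for every graph vertex $v$. For graph vertices $u,v$, require $r_u-r_v\le2$ if $u\in V_1$ is adjacent to $v\in V_0$, and $r_u-r_v\le1$ otherwise.

If $(z_p,z_q)=(1/4,3/4)$, then $U-L=2$, and $p,q$ lie strictly between the anchors. The $k$ highest and $k$ lowest candidates are then graph vertices at distance at least $2$, so they form a $K_{k,k}$. Conversely, place the $V_0$ side of a $K_{k,k}$ at $0$, its $V_1$ side at $2$, and all other graph vertices at $1$. Together with $r_p=1/2$ and $r_q=3/2$, this vector is feasible and attains $(1/4,3/4)$. □
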